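# A short convergence proof for a derivative-free quasi-Newton-type algorithm for separable nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global and R-linear convergence of the diagonal quasi-Newton algorithm of Mohammad, Awwal, Abubakar and Ben Musa. We assume that the Jacobian is Lipschitz continuous on a set containing the search segments, and that the directions satisfy the inexact Newton condition imposed by those authors. A single induction shows that one fixed steplength always passes the line search test and that the residuals decay geometrically. No auxiliary lemma is needed. The original bounds on the Jacobian and its inverse are not used, and convergence of the iterates is proved instead of assumed. An example shows that the inexact Newton condition cannot be omitted from the rate theorem.

**Keywords:** Separable nonlinear equations, derivative-free line search, inexact Newton methods, global convergence, R-linear convergence

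**Mathematics Subject Classification:** 65H10, 65K05, 90C30

## 1. Introduction

We are concerned with the nonlinear system

$$g(x)=0, \tag{1}$$

of $n$ equations in $n$ unknowns. For large $n$, methods that neither compute derivatives nor store a full matrix are attractive. The spectral residual method of La Cruz, Martínez and Raydan [9] replaces the Jacobian by a multiple of the identity. For separable systems, in which each equation involves few unknowns, Mohammad et al. [11] replaced it by a safeguarded diagonal secant matrix. Their algorithm, `dfnwt`, uses a nonmonotone variant of the line search of Yuan and Lu [13].

The main result of [11] is that the residuals tend to zero (Theorem 3.5 in the accepted version, whose numbering we use). It is followed by an R-linear rate for convergent sequences of iterates (Theorem 3.6). The proof passes through four lemmas: descent inequalities, a result of Dennis and Moré [5] on sequences, a summation of the decreases, and a steplength bound derived from the last rejected trial. The rate needs a further argument and an inverse Lipschitz estimate for $g$. We know of no other proof for this algorithm.

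The closest general arguments concern inexact Newton methods, since Assumption 2 of [11] is the forcing condition of Dembo, Eisenstat and Steihaug [4]. Backtracking under that condition is analyzed by Eisenstat and Walker [6] and Kelley [8, Chapter 8]. For related nonmonotone methods, see [2, 3, 7].

In this paper, we obtain both results of [11] from one induction. We assume only the forcing condition and a Jacobian that is Lipschitz continuous on a set containing the search segments. The simplification is to fix in advance a single steplength of the backtracking grid and to take the final geometric bound as the induction hypothesis. The bound makes that steplength acceptable, and its acceptability gives the next bound. Thus boundedness, termination of the line search, convergence of the residuals and their rate need no separate arguments, and rejected trials are never examined.

The individual estimates are classical. The acceptability of small steps under a Lipschitz condition goes back to Armijo [1]. The exponential bound for summable tolerances is that of Li and Fukushima [10]. The estimate of the unsquared residual and the summation of the steps follow the damped Newton analysis; see [8] and especially Polyak and Tremba [12, proof of Theorem 1], who treat exact Newton directions with a prescribed constant step. No result from these works is invoked in the proof.

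Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes. Appendix A, which the proof does not use, gives a counterexample to the rate without the forcing condition. We write $g_k=g(x_k)$, and $u^i$ is the $i$th component of a vector $u$. All norms are Euclidean or induced by the Euclidean norm.

## 2. Preliminaries and Algorithm

The method of [11] is as follows.

**Algorithm 1** (`dfnwt`)

**Input:** A point $x_0\in\mathbb R^n$, parameters $\rho,\delta\in(0,1)$ and $0<\underline d<1\le\overline d$, and numbers $\varpi_k>0$ with $W:=\sum_{k\ge0}\varpi_k<\infty$. Start with $k=0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Put $p_k=-D_k^{-1}g_k$. Here $D_0=I$, and for $k\ge1$ the matrix $D_k$ is diagonal with entries

$$d_k^i=\begin{cases}\max\{\min\{y_{k-1}^i/s_{k-1}^i,\ \overline d\},\ \underline d\},& s_{k-1}^i\ne0,\\ 1,& s_{k-1}^i=0,\end{cases}$$

where $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$.

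**Step 3:** Take as $\alpha_k$ the first of the numbers $t=1,\rho,\rho^2,\dots$ for which

$$\|g(x_k+tp_k)\|^2\le(1+\varpi_k)\|g_k\|^2+\delta t^2\langle g_k,p_k\rangle. \tag{2}$$

**Step 4:** Put $x_{k+1}=x_k+\alpha_kp_k$, increase $k$ by one and return to Step 1.

**Remark 2.1** The diagonal entries of $D_k$ lie in $[\underline d,\overline d]$, so

$$\|p_k\|\le\frac{\|g_k\|}{\underline d},\qquad \frac{\|g_k\|^2}{\overline d}\le-\langle g_k,p_k\rangle\le\frac{\|g_k\|^2}{\underline d}. \tag{3}$$

## 3. Convergence Results

The standing hypotheses of [11, Section 3] are the following.

**Assumption 1** On a set $\Theta\subseteq\mathbb R^n$:

i. $g$ is continuously differentiable, with Jacobian $J$;

ii. $J$ is invertible, and both $J$ and $J^{-1}$ are bounded;

iii. $\|J(x)-J(y)\|\le\gamma\|x-y\|$ for all $x,y\in\Theta$.

**Assumption 2** There is $r\in(0,1)$ such that, at every iteration,

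$$\|(J(x_k)-D_k)p_k\|\le r\|g_k\|.$$

The set $\Theta$ is left unspecified in [11], where smoothness is used along the search directions. We make this explicit: *$\Theta$ contains the search segments $[x_k,x_k+p_k]$.* This is automatic if $\Theta=\mathbb R^n$, or if $\Theta$ is convex and contains the points at which $g$ is evaluated. Remark 3.3 covers the other customary choice, a level set. Assumption 1(ii) will not be used.

Put $B=e^{W/2}\|g_0\|$. Fix a power $\tau=\rho^m$, with $m\ge0$ an integer, so small that

$$\tau\left(\frac{\delta}{\underline d}+\frac{\gamma B}{2\underline d^{\,2}}\right)\le1-r, \tag{4}$$

and put $\mu=\exp\bigl(-\delta\tau^2/(2\overline d)\bigr)\in(0,1)$.

**Theorem 3.1** *Let Assumptions 1(i), 1(iii) and 2 hold, with $\Theta$ containing the search segments. Then every line search in Algorithm 1 terminates, and every iterate satisfies*

$$\|g_k\|\le B\mu^k. \tag{5}$$

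*In particular, either the algorithm stops at a solution of (1), or $\lim_{k\to\infty}\|g(x_k)\|=0$.*

**Proof** We show by induction that

$$\|g_k\|^2\le e^{\varpi_0+\dots+\varpi_{k-1}}\,\mu^{2k}\,\|g_0\|^2, \tag{6}$$

which implies (5). The case $k=0$ is trivial. Suppose that (6) holds at $k$ and that $g_k\ne0$. Then $\|g_k\|\le B$. Since $D_kp_k=-g_k$,

$$g(x_k+\tau p_k)=(1-\tau)g_k+\int_0^\tau\bigl(J(x_k+tp_k)-D_k\bigr)p_k\,dt.$$

By Assumptions 2 and 1(iii), the integrand has norm at most $r\|g_k\|+\gamma t\|p_k\|^2$. Hence (3) and (4) give

$$\|g(x_k+\tau p_k)\|\le\left(1-(1-r)\tau+\frac{\gamma B\tau^2}{2\underline d^{\,2}}\right)\|g_k\|\le\left(1-\frac{\delta\tau^2}{\underline d}\right)\|g_k\|. \tag{7}$$

The last factor lies in $[0,1]$ by (4), so it is at least its own square. Using (3) again,

$$\|g(x_k+\tau p_k)\|^2\le\left(1-\frac{\delta\tau^2}{\underline d}\right)\|g_k\|^2\le\|g_k\|^2+\delta\tau^2\langle g_k,p_k\rangle.$$

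Thus $\tau$ satisfies (2). As $\tau$ is a power of $\rho$, Step 3 terminates with $\alpha_k\ge\tau$. Now (2), (3) and $1+z\le e^z$ yield

$$\|g_{k+1}\|^2\le\left(1+\varpi_k-\frac{\delta\tau^2}{\overline d}\right)\|g_k\|^2\le e^{\varpi_k}\mu^2\|g_k\|^2,$$

which proves (6) at $k+1$. ∎

The rate for the iterates follows by adding up the steps.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, if Algorithm 1 does not stop, then $\{x_k\}$ converges to a point $x^*$, and*

$$\|x_k-x^*\|\le C\mu^k\quad\text{for all }k\ge0,\qquad C=\frac{B}{\underline d\,(1-\mu)}.$$

*If $g$ is defined and continuous at $x^*$, then $g(x^*)=0$.*

**Proof** By (3) and (5), $\|x_{j+1}-x_j\|\le\|p_j\|\le B\mu^j/\underline d$. So $\{x_k\}$ is a Cauchy sequence, and summing over $j\ge k$ gives the bound. The last assertion follows from (5). ∎

This completes the proof of both results. The following remarks concern only the hypotheses and the relation to [11].

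**Remark 3.3** If $g$ is continuous on $\mathbb R^n$, both theorems also hold when $\Theta$ is only required to contain the level set $\{x:\|g(x)\|\le B\}$. The induction step uses only the segment $[x_k,x_k+\tau p_k]$, and (6) gives $\|g_k\|<B$. Suppose $\|g(x_k+tp_k)\|$ first reached $B$ at some $t\in(0,\tau]$. The segment up to that point would lie in $\Theta$, and (7) with $t$ in place of $\tau$ would give $B\le\|g_k\|$, a contradiction. So the whole segment lies in the level set.

**Remark 3.4** The statement of [11, Theorem 3.6] names only Assumption 1. However, Assumption 2 is a standing hypothesis there and enters the proof through the steplength bound. It cannot be omitted: in Appendix A, Assumption 1 holds and the iterates converge to the solution, but not R-linearly.

**Remark 3.5** Our bound $\alpha_k\ge\tau$ replaces [11, Lemma 3.4], which asserts that

$$\alpha_k\ge\min\{1,\ 2\rho\underline d^{\,2}(1-r)/(\delta\overline d)\}$$

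for large $k$. Its proof discards a Taylor remainder, and this particular bound can fail. Take $n=1$, $x_0\neq0$, $0<r\le1/5$ and $g(x)=(1-r)x$, with

$$\underline d=1-r,\quad \overline d=1,\quad \rho=\tfrac12,\quad 1-r<\delta<1,\quad \varpi_k<\frac{\delta}{1-r}-1.$$

Both assumptions hold. For $k\ge1$ we have $D_k=1-r$, and the right side of (2) is negative at $t=1$. So the algorithm never stops and $\alpha_k\le1/2$ for all $k\ge1$, whereas the asserted lower bound exceeds $1/2$.

## 4. Conclusions

Under the forcing condition and Lipschitz continuity of the Jacobian on a set containing the search segments, the global and R-linear convergence of `dfnwt` follow from one induction and one geometric series. The constants are explicit and valid from the first iteration. The secant formula enters only through (3), so the proof applies unchanged to any symmetric matrices $D_k$ with spectrum in $[\underline d,\overline d]$ that satisfy Assumption 2. As in [11], that assumption is a condition on the generated sequence and is not derived from separability.

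## Appendix A: Assumption 1 alone does not give a linear rate

Let $\epsilon=1/100$ and $g(\xi,\eta)=\epsilon(\eta,-\xi)$. The Jacobian $J$ is $\epsilon$ times a fixed rotation, so all of Assumption 1 holds on $\Theta=\mathbb R^2$. Run Algorithm 1 from any $x_0\ne0$ with

$$\rho=\delta=\underline d=\tfrac12,\qquad \overline d=1,\qquad \varpi_k=\bigl((k+2)\ln(k+2)\bigr)^{-2}.$$

Each line search terminates because $\varpi_k>0$. We show that $x_k\to0$, but not R-linearly.

Write $g_k=a_k(\cos\theta_k,\sin\theta_k)$, where $a_k=\epsilon\|x_k\|$. Then $g_{k+1}=g_k+\alpha_kJp_k$, with

$$Jp_k=\epsilon a_k\left(-\frac{\sin\theta_k}{d_k^2},\ \frac{\cos\theta_k}{d_k^1}\right),$$

where superscripts on $d_k$ are component indices. This vector has norm at most $2\epsilon a_k$, and its component along $(-\sin\theta_k,\cos\theta_k)$ is at least $\epsilon a_k$. Hence the angles can be chosen so that

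$$a_{k+1}\ge0.98\,a_k>0,\qquad \tfrac12\epsilon\alpha_k\le\theta_{k+1}-\theta_k\le3\epsilon\alpha_k. \tag{8}$$

Expanding the square turns (2) into

$$c_kt^2-b_kt\le\varpi_k, \tag{9}$$

where

$$b_k=-\frac{2\langle g_k,Jp_k\rangle}{\|g_k\|^2}=\epsilon\sin(2\theta_k)\left(\frac1{d_k^2}-\frac1{d_k^1}\right),\qquad c_k=\frac{\|Jp_k\|^2-\frac12\langle g_k,p_k\rangle}{\|g_k\|^2}\in\left[\tfrac12,2\right].$$

If $g_{k-1}$ is off the coordinate axes, the secant quotients defining $d_k^1$ and $d_k^2$ are $\epsilon q$ and $-\epsilon/q$, where $q=(d_{k-1}^1/d_{k-1}^2)\tan\theta_{k-1}$. The ratio in parentheses lies in $[1/2,2]$. This gives three facts.

(a) If $g_{k-1}$ and $g_k$ lie in the same open quadrant, then $b_k\ge0$, because the negative quotient is replaced by $1/2$.

(b) If $\tan\theta_{k-1}\ge200$, then $D_k=\operatorname{diag}(1,1/2)$ and $b_k=\epsilon\sin2\theta_k$.

(c) If $0<\tan\theta_{k-1}\le25$, then $D_k=I/2$ and $b_k=0$. Consequently $a_{k+1}\ge a_k$ and, by (9), $\alpha_k\le\sqrt{2\varpi_k}$.

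*The angles tend to infinity.* Otherwise they increase strictly to a limit, and (a) applies for all large $k$. Every $t\in(0,\sqrt{\varpi_k/2}\,]$ then satisfies (9), so $\alpha_k\ge\frac12\sqrt{\varpi_k/2}$. Thus $\sum\alpha_k=\infty$, and (8) makes the angles unbounded, a contradiction.

*The iterates tend to zero.* Suppose $\alpha_k\to0$. Since $\theta_k\to\infty$ with increments tending to zero, there are infinitely many $k$ for which both $\tan\theta_{k-1}$ and $\tan\theta_k$ lie in $[200,300]$. For these $k$, (b) gives $b_k\ge b:=\epsilon/300$. Every $t\in(0,b/2]$ then satisfies (9), so $\alpha_k\ge b/4$, a contradiction. Therefore $\sum\alpha_k^2=\infty$. By (2) and (3),

$$\|g_{k+1}\|^2\le\exp\left(\varpi_k-\tfrac12\alpha_k^2\right)\|g_k\|^2,$$

so $g_k\to0$ and $x_k\to0$.

*The convergence is not R-linear.* For a large integer $\ell$, let $K$ and $N$ be the first indices with $\theta_K\ge2\pi\ell+\frac12$ and $\theta_N\ge2\pi\ell+1$. For $K\le k<N$, (8) gives $\theta_{k-1}-2\pi\ell\in[0.47,1]$, so (c) applies. Hence

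$$0.47\le\theta_N-\theta_K\le3\sqrt2\,\epsilon\,\frac{N-K}{K\ln K},\qquad a_N\ge a_K\ge0.98^Ka_0.$$

As $\ell\to\infty$ we have $K\to\infty$, and the first inequality forces $K/N\to0$. The second then gives $\limsup_{k\to\infty}\|x_k\|^{1/k}\ge1$. So no bound $\|x_k\|\le C\mu^k$ with $\mu<1$ holds for all large $k$. ∎
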